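# On the convex mixed-integer programs that admit a proximity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity theorem of Cook, Gerards, Schrijver and Tardos places an optimal solution of a linear integer program near each optimal solution of its relaxation. We determine how far it extends to convex problems. Suppose that a closed proper convex function has a proximity bound, proportional to the mesh and uniform over linear perturbations, on one sequence of grids that meet its domain and whose meshes tend to zero. We prove that the closure of its domain is a polyhedron with integer normals, and that its distributional Hessian is a nonnegative combination of finitely many fixed matrices $dd^T$ with $d$ integer. Conversely, every such function has a proximity bound on all grids meeting its domain. We deduce a necessary and sufficient condition for a conic mixed-integer program to have a proximity bound independent of the right-hand side and the objective. Here we admit the objectives for which every feasible fixing of the integer variables leaves a nonempty compact optimal set. The condition is decidable for second-order cone and semidefinite programs with rational matrices.

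## 1 Introduction

### 1.1 Proximity in convex mixed-integer programs

Let $S\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$ be nonempty, closed and convex, with $n_1\ge1$. We compare the convex mixed-integer program (MIP)
$$\inf\{\alpha^Tx+\beta^Ty:(x,y)\in S,\ x\in\mathbb Z^{n_1}\}\tag{1}$$
with its continuous relaxation
$$\inf\{\alpha^Tx+\beta^Ty:(x,y)\in S\}.\tag{2}$$
The difference between their values is the *integrality gap*. A *proximity theorem* bounds the distance between their optimal solutions. The model for such results is the following.

**Theorem 1** ([5]). *Let $n_2=0$ and $S=\{x:Ax\ge b\}$, where $A$ is an integer matrix with all subdeterminants at most $\Delta$ in absolute value. If (1) and (2) have optimal solutions, then each optimal solution of either problem is within $\ell_\infty$-distance $n_1\Delta$ of an optimal solution of the other.*

The bound involves neither $b$ nor the objective. For mixed-integer versions and recent refinements, see [2, 4, 12, 17].

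Theorem 1 extends to separable convex objectives over rational polyhedra [7, 9, 21]. Finite test sets are known for sums of convex functions of integer linear forms [8], and for objectives that are superadditive on the cones of a rational conic partition [16]. Discrete convex analysis supplies proximity theorems for $L^\natural$-convex, $M^\natural$-convex and integrally convex functions [14, 15]. All of these results give sufficient conditions.

Kocuk and Morán [10] bound the integrality gap for several classes of nonpolyhedral sets, including balls and sets with full-dimensional recession cones. An earlier version of their paper [11] treats Lorentz cone constraints, and shows that with several such constraints the bounds depend in general on the right-hand side. In [10] they leave the distance between optimal solutions for future work, and point out that general convex sets lack the Hilbert bases behind Theorem 1. A small gap indeed says little about this distance.

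**Example 1.** Let $k$ be odd and $R=(k^2+1)/2$. Maximize $x_1+x_2/k$ over the disc of radius $R$ centered at the origin. The integer optima are $(R,0)$ and $(R-1,k)$, and the continuous optimum is the midpoint of the arc between them. The gap is at most $1/2$, but the distance is at least $k/2$.

### 1.2 Our results

We show that the polyhedral structure used to prove Theorem 1 is necessary for its conclusion. We are not aware of an earlier converse of this kind.

- **Convex functions and sets** (Section 2). We characterize the closed proper convex functions whose proximity bound is proportional to the mesh of the grid and uniform over linear perturbations (Theorem 2). A bound $\rho\ge1$ on one sequence of feasible grids with meshes tending to zero forces the domain and the Hessian to be built from integer vectors of norm $O_n(\rho^{n-1})$. This exponent is optimal. For sets, the only possibility is a polyhedron with integer normals (Corollary 1). It follows that the property is preserved by addition and by conjugation (Proposition 3).

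- **Convex and conic MIPs** (Section 3). We characterize the sets $S$ whose dilates have uniformly bounded proximity (Theorem 3), and the conic systems whose proximity is bounded independently of the right-hand side (Theorem 4). For rational matrices and cones that are semialgebraic over $\mathbb Q$, the latter property is decidable (Theorem 5). These results concern *admissible* objectives, for which every feasible fixing of $x$ leaves a nonempty compact optimal set in $y$. All objectives are admissible if $n_2=0$ or $S$ is bounded.

The sufficiency of our condition follows from the rounding argument of [5, 9] and the superadditivity used in [16]. The new part is necessity. It combines Voronoi's reduction theory [20] with a blow-up argument based on tangent measures [18]. The distinction between rank one and higher rank in that argument is familiar from Alberti's theorem [1].

### 1.3 Notation and basic facts

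Norms are Euclidean or operator norms, $B(x,s)$ is a closed ball, and $\omega_r$ is the volume of the unit ball of $\mathbb R^r$. The letter $c$ denotes positive constants that depend only on the dimension. We use standard convex analysis from [19].

A *system* is a finite set $D=-D\subseteq\mathbb Z^n\setminus\{0\}$ containing the unit vectors. Any finite set of integer vectors is tacitly completed to a system. We write $\Delta(D)$ for the largest absolute subdeterminant of the matrix with rows $D$, and put
$$\mathcal C(D)=\operatorname{cone}\{dd^T:d\in D\},\qquad D_N=\{d\in\mathbb Z^n:0<\|d\|\le N\}.$$

Let $L$ be a rational subspace and $M=\mathbb Z^n\cap L$. Then $\det M=\det(\mathbb Z^n\cap L^\perp)\ge1$, and the dual lattice $M^*\subseteq L$ is the orthogonal projection of $\mathbb Z^n$ onto $L$. A lattice of rank $r$ and covering radius at most $\rho$ has determinant at most $\omega_r\rho^r$.

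We use two further classical facts.

**(V)** For each $t$ there is a number $q$ with the following property. Given a positive definite form $H$ on the span of a lattice of rank $t$, the lattice has a basis $b_1,\dots,b_t$ such that $H$ is a positive combination of forms $aa^T$, where each $a$ is in the dual lattice and $|a^Tb_i|\le q$ for all $i$. This holds because the domains of perfect forms cover the positive definite cone and fall into finitely many unimodular classes [20; 13, Chapter 7].

**(H)** The distributional Hessian of a finite convex function on an open convex set is $H(x)\mu$. Here $\mu$, the Laplacian, is a nonnegative Radon measure, and $H(x)$ is positive semidefinite with trace one. Moreover, $\mu$-almost every $x$ is a Lebesgue point of $H$ with respect to $\mu$ [6, Chapters 1 and 6].

## 2 Proximity for convex functions

### 2.1 The characterization

Throughout this section, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. A *grid of mesh* $\varepsilon>0$ is a set $\Lambda=z+\varepsilon\mathbb Z^n$.

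**Definition 1.** The function $f$ has *$\rho$-proximity on $\Lambda$* if $\Lambda$ meets $\operatorname{dom}f$ and the following holds. Whenever $\hat x$ minimizes $f(x)-p^Tx$ over $\mathbb R^n$ for some $p$, this function has a minimizer over $\Lambda$ within distance $\rho\varepsilon$ of $\hat x$. The proximity is *two-sided* if, for every such $p$, each minimizer over $\Lambda$ is also within $\rho\varepsilon$ of a minimizer over $\mathbb R^n$.

**Definition 2.** Let $D$ be a system and let $L$ be the subspace parallel to $\operatorname{aff}\operatorname{dom}f$. We say that $f$ has *type $D$* if:

- (a) $\operatorname{cl}\operatorname{dom}f=\{x:d^Tx\le h_d\text{ for all }d\in D\}$ for some $h_d\in\mathbb R\cup\{+\infty\}$;
- (b) there are nonnegative Radon measures $\mu_d$ on $\operatorname{ri}\operatorname{dom}f$ such that, as distributions on that set,
$$\partial_u\partial_vf=\sum_{d\in D}(d^Tu)(d^Tv)\,\mu_d\qquad\text{for all }u,v\in L.$$

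For a finite $C^2$ function, this says that $\nabla^2f(x)\in\mathcal C(D)$ for all $x$.

**Definition 3.** Vectors $u,v$ are *$D$-compatible* if $(d^Tu)(d^Tv)\ge0$ for all $d\in D$. The function $f$ is *$D$-conformal* if
$$f(x+u)+f(x+v)\le f(x)+f(x+u+v)\tag{3}$$
for all $x$ and all $D$-compatible $u,v$.

**Theorem 2.** *The following are equivalent.*

- *(i) For some $\rho\ge1$, $f$ has $\rho$-proximity on a sequence of grids whose meshes tend to zero.*
- *(ii) $f$ has type $D$ for some system $D$.*
- *(iii) $f$ is $D$-conformal for some system $D$.*
- *(iv) For some $\rho$, $f$ has two-sided $\rho$-proximity on every grid meeting $\operatorname{dom}f$.*

*More precisely, (i) gives (ii) with $D=D_N$ and $N=c\rho^{n-1}$; (ii) gives (iii) with the same $D$; and (iii) gives (iv) with $\rho=n^{3/2}\Delta(D)$.*

Thus the best proximity constant is either bounded over all feasible grids, or tends to infinity along every sequence of feasible grids with vanishing mesh. Taking $f$ to be an indicator function gives a converse of Theorem 1.

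**Corollary 1.** *Let $S\subseteq\mathbb R^n$ be closed and convex, let $\rho\ge1$, and let $t_k\to\infty$. Suppose that each set $t_kS+v_k$ contains an integer point and that, for every linear objective, each continuous optimum over this set is within $\rho$ of an integer optimum. Then $S$ is a polyhedron defined by integer normals of norm at most $c\rho^{n-1}$.*

**Example 2.** The exponent $n-1$ cannot be lowered. For integers $n,t\ge2$, let $a=(1,t,\dots,t^{n-1})$ and let $f$ be the indicator function of $a^\perp$. The vectors $te_i-e_{i+1}$ span $a^\perp$, so $f$ has $nt$-proximity on every grid $\varepsilon\mathbb Z^n$. If $f$ has type $D$, then $D$ contains a multiple of $a$, whose norm is at least $t^{n-1}$.

### 2.2 Sufficiency

**Proposition 1.** *A function of type $D$ is $D$-conformal.*

*Proof.* Let $P=\operatorname{cl}\operatorname{dom}f$ and let $u,v$ be $D$-compatible. We may assume that $x$ and $x+u+v$ lie in $\operatorname{dom}f$. For $s,t\in[0,1]$ and $d\in D$, the number $d^T(x+su+tv)$ lies between $d^Tx$ and $d^T(x+u+v)$. Hence the parallelogram with these vertices lies in $P$, and $u,v\in L$.

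If $x$ and $x+u+v$ are in $\operatorname{ri}P$, then so is the whole parallelogram. Mollify $f$ within $\operatorname{aff}P$. The right side of (3) minus the left side becomes $\int_0^1\!\int_0^1\partial_u\partial_vf(x+su+tv)\,ds\,dt$, which is nonnegative by (b). Removing the mollification proves (3).

In general, contract the parallelogram toward a point of $\operatorname{ri}P$ and let the contraction factor tend to one. Then (3) follows from the continuity of $f$ along these segments [19, Theorem 7.5]. ∎

**Lemma 1.** *Let $f$ be $D$-conformal and $\varepsilon>0$. For any $\hat x,x$ there is $u\in\varepsilon\mathbb Z^n$ with*
$$\|x-u-\hat x\|\le n^{3/2}\Delta(D)\varepsilon,\qquad f(\hat x+u)+f(x-u)\le f(\hat x)+f(x).$$
*Consequently $f$ satisfies (iv) with $\rho=n^{3/2}\Delta(D)$.*

*Proof.* Consider the cone defined by $d^Tw\ge0$ for all $d\in D$ with $d^T(x-\hat x)\ge0$. It is pointed, and any two of its elements are $D$-compatible. By Cramer's rule, it is generated by integer vectors with entries at most $\Delta(D)$ in absolute value. Write $x-\hat x=\varepsilon\sum_{i=1}^n\lambda_ir_i$ with such generators and $\lambda_i\ge0$. Take $u=\varepsilon\sum_i\lfloor\lambda_i\rfloor r_i$ and apply (3) at $\hat x$ to $u$ and $x-\hat x-u$.

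Subtracting a linear function from $f$ preserves the inequality. Suppose then that $\hat x$ minimizes $f$, and let $x\in\Lambda\cap\operatorname{dom}f$. We obtain $f(x-u)\le f(x)$, so the minimum over $\Lambda$ is attained at one of the finitely many grid points within $\rho\varepsilon$ of $\hat x$. If $x$ minimizes $f$ over $\Lambda$, we also obtain $f(\hat x+u)\le f(\hat x)$, and $\hat x+u$ is within $\rho\varepsilon$ of $x$. ∎

### 2.3 Two lemmas on lattices

Let $L$ be a rational subspace of dimension $r\ge1$, let $M=\mathbb Z^n\cap L$, and let $\rho\ge1$.

**Lemma 2.** *Let $w\in L$ be a unit vector and let $Y$ be a subset of a translate of $M$ in $L$. Suppose that $w^Ty$ takes at most two values on $Y$, and that every point of some hyperplane $\{y\in L:w^Ty=\tau\}$ is within $\rho$ of $Y$. Then $w$ is parallel to a nonzero $a\in M^*$ with $\|a\|\le c\rho^{r-1}$.*

*Proof.* Put $M_0=M\cap w^\perp$. The projection of $Y$ onto $L\cap w^\perp$ is contained in two translates of $M_0$. Balls of radius $\rho$ around these translates cover $L\cap w^\perp$. Hence $M_0$ has rank $r-1$ and $\det M_0\le2\omega_{r-1}\rho^{r-1}$. A primitive vector of $M^*$ orthogonal to $M_0$ has norm $\det M_0/\det M\le\det M_0$. ∎

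**Lemma 3.** *Let $H\neq0$ be a positive semidefinite form on $L$. Suppose that, for every $y\in L$, the function $(m-y)^TH(m-y)$ has a minimizer over $m\in M$ within distance $\rho$ of $y$. Then $H$ is a positive combination of forms $aa^T$ with $a\in M^*$ and $\|a\|\le c\rho^{r-1}$.*

*Proof.* Let $W\subseteq L$ be the kernel of $H$, and put $s=\dim W$ and $t=r-s$. For $y\in W$, the set of minimizers is $M\cap W$. So this lattice spans $W$ and has determinant at most $\omega_s\rho^s$. The projection $M'$ of $M$ onto $L\cap W^\perp$ is therefore a lattice of rank $t$ with $\det M'\ge(\omega_s\rho^s)^{-1}$. Its dual is contained in $M^*$.

Apply (V) to $M'$. We get a basis $b_1,\dots,b_t$ and a representation $H=\sum_a\lambda_aaa^T$ with $\lambda_a>0$ and $|a^Tb_i|\le q$. Take $y=b_i/(3q)$. For each $a$ in the sum and each $m\in M$, the number $a^Tm$ is an integer and $|a^Ty|\le1/3$. Thus
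$$(a^Tm-a^Ty)^2\ge(a^Ty)^2,$$
with equality only if $a^Tm=0$. The set of minimizers is again $M\cap W$. Since $y\perp W$, the hypothesis gives $\|b_i\|\le3q\rho$.

By Hadamard's inequality, the vectors of the dual basis have norm at most
$$(3q\rho)^{t-1}/\det M'\le c\rho^{r-1}.$$
Each $a$ has coordinates at most $q$ in absolute value in this basis, which proves the lemma. ∎

### 2.4 Necessity

**Proposition 2.** *Let $\rho\ge1$. If $f$ has $\rho$-proximity on grids $\Lambda_k$ with meshes $\varepsilon_k\to0$, then $f$ has type $D_N$ with $N=c\rho^{n-1}$.*

*Proof.* Put $C=\operatorname{dom}f$. After a translation, $\operatorname{aff}C$ is a subspace $L$. The case $L=\{0\}$ is trivial, so let $r=\dim L\ge1$ and $M=\mathbb Z^n\cap L$. We regard $f$ as a function on $L$. Each $\Lambda_k\cap L$ is a translate of $\varepsilon_kM$.

*Step 1: the lattice $M$.* The function $f$ has a subgradient at each point of $\operatorname{ri}C$. So each such point is within $\rho\varepsilon_k$ of $\Lambda_k\cap L$. Fix $x\in\operatorname{ri}C$ and choose $g_k\in\Lambda_k\cap L$ tending to $x$. For any $y\in L$, we have $g_k+\varepsilon_ky\in\operatorname{ri}C$ for large $k$, so $y$ is within $\rho$ of $M$. Hence $L$ is rational and
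$$\det M\le\omega_r\rho^r.\tag{4}$$

Let $E=\{a\in M^*:0<\|a\|\le c\rho^{r-1}\}$, with $c$ large enough for Lemmas 2 and 3. When we rescale around a point $x\in L$, we write
$$\Gamma_k=(\Lambda_k\cap L-x)/\varepsilon_k=\zeta_k+M$$
with $\zeta_k$ bounded. We then pass to a subsequence with $\zeta_k\to\zeta$, and put $\Gamma=\zeta+M$.

*Step 2: the domain.* We first prove the following claim.

> If $p\in L$ and $x'$ is its projection onto $\operatorname{cl}C$, then $(p-x')^Tg$ has a maximizer over $g\in\Lambda_k\cap C$ within $\rho\varepsilon_k$ of $x'$.

For $s>0$, let $x_s$ minimize $sf(x)+\frac12\|x-p\|^2$. Then $(p-x_s)/s\in\partial f(x_s)$. Comparison with any point of $C$, together with an affine minorant of $f$, shows that $x_s\to x'$ as $s\to0$. By proximity, $sf(g)-(p-x_s)^Tg$ has a minimizer over $\Lambda_k$ within $\rho\varepsilon_k$ of $x_s$. For fixed $k$, one grid point serves for a sequence $s\to0$. Passing to the limit against each $g\in\Lambda_k\cap C$ proves the claim.

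Now let $x$ be a relative boundary point of $\operatorname{cl}C$ with a unique outer unit normal $w\in L$. The sets $C_k=(C-x)/\varepsilon_k$ lie in the half-space $\{w^Ty\le0\}$. They eventually contain any given compact subset of its interior.

Fix $y\in L\cap w^\perp$. The projection $y_k$ of $y+w$ onto $\operatorname{cl}C_k$ tends to $y$. By the claim, some $g_k$ within $\rho$ of $y_k$ maximizes $(y+w-y_k)^Tg$ over $\Gamma_k\cap C_k$. A limit point $g\in\Gamma$ of the $g_k$ satisfies $\|g-y\|\le\rho$ and
$$0\ge w^Tg\ge\sigma:=\sup\{w^Tg':g'\in\Gamma,\ w^Tg'<0\}.$$
Therefore $w^Tg\in\{0,\sigma\}$. As $y$ was arbitrary, Lemma 2 shows that $w$ is parallel to an element of $E$.

A full-dimensional closed convex set is the intersection of its supporting half-spaces at points with a unique normal [19, Theorem 18.8]. So $\operatorname{cl}C$ is a polyhedron in $L$ with normals in $E$.

*Step 3: choosing a point.* Write the Hessian of $f$ on $\operatorname{ri}C$ as $H(x)\mu$, as in (H). We claim that for $\mu$-almost every $x$ there is a subsequence along which
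$$\sup_k\frac{\mu(B(x,j\varepsilon_k))}{\mu(B(x,\varepsilon_k))}<\infty\qquad\text{for every integer }j\ge1,\tag{5}$$
where for each $j$ we omit the finitely many $k$ with $B(x,j\varepsilon_k)\cap L\not\subseteq\operatorname{ri}C$.

Let $\nu$ be the restriction of $\mu$ to an open ball of $L$ whose closure lies in $\operatorname{ri}C$. Partition $L$ into cubes $Q$ of diameter $\varepsilon$. Let $Q^j$ be the union of the cubes that meet the $j\varepsilon$-neighborhood of $Q$. For $x\in Q$ we have $Q\subseteq B(x,\varepsilon)$ and $B(x,j\varepsilon)\cap L\subseteq Q^j$. Hence
$$\int\frac{\nu(B(x,j\varepsilon))}{\nu(B(x,\varepsilon))}\,d\nu(x)\le\sum_Q\nu(Q^j)\le c\,j^r\nu(L).$$
Multiply by $2^{-j}$, sum over $j$, and apply Fatou's lemma along $\varepsilon_k$. This proves the claim.

Fix a Lebesgue point $x\in\operatorname{supp}\mu$ of $H$ with this property, and pass to the subsequence.

*Step 4: the blow-up.* Choose $p_0\in\partial f(x)$ and put
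$$F_k(y)=\frac{\varepsilon_k^{\,r-2}}{\mu(B(x,\varepsilon_k))}\big(f(x+\varepsilon_ky)-f(x)-\varepsilon_kp_0^Ty\big).$$
This function is convex and nonnegative, and it vanishes at zero. Its Laplacian $\nu_k$ gives $B(0,j)$ the mass appearing in (5). Convexity and integration by parts give, for large $k$,
$$\int_{B(0,j)}F_k\le\int_{B(0,j)}y^T\nabla F_k(y)\,dy=\frac12\int(j^2-\|y\|^2)_+\,d\nu_k.$$
By (5) and Jensen's inequality, the $F_k$ are eventually uniformly bounded on each ball. A subsequence therefore converges locally uniformly to a finite convex function $F$ on $L$.

The Hessian of $F_k$ is $H(x+\varepsilon_ky)\nu_k$. The Lebesgue point property and (5) give
$$\int_{B(0,j)}\|H(x+\varepsilon_ky)-H(x)\|\,d\nu_k\to0.$$
So $F$ has Hessian $H(x)\nu_\infty$, where $\nu_\infty$ is the weak limit of the $\nu_k$. Since $\nu_k(B(0,1))=1$, we have $\nu_\infty\ne0$.

The limit inherits proximity. Let $p\in\partial F(y)$, and let $y_k$ minimize $F_k(\xi)-p^T\xi+\frac12\|\xi-y\|^2$. Then $y_k\to y$, and $p_k=p+y-y_k\in\partial F_k(y_k)$ tends to $p$. By hypothesis, $F_k(\xi)-p_k^T\xi$ has a minimizer over $\Gamma_k$ within $\rho$ of $y_k$. Any limit point of these minimizers minimizes $F(\xi)-p^T\xi$ over $\Gamma$ and is within $\rho$ of $y$.

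*Step 5: identifying the limit.* Choose linear coordinates on $L$ in which $H(x)=\operatorname{diag}(I_t,0)$. The mixed second derivatives of $F$ vanish. Up to a linear function, $F=\sum_{i\le t}\varphi_i(y_i)$, and $\varphi_i''(y_i)=\nu_\infty$ as distributions on $L$ for each $i\le t$.

If $t\ge2$, then $\nu_\infty$ depends only on $y_1$ and also only on $y_2$, so it is constant. Thus $F$ is a positive multiple of $y^TH(x)y$ plus an affine function, and Lemma 3 applies.

If $t=1$, then $H(x)=ww^T$ for a unit vector $w$. Up to a linear function, $F(y)=\varphi(w^Ty)$ with $\varphi$ convex and not affine. Choose $s$ such that $\varphi(\tau)-s\tau$ has a unique minimizer $\tau_0$. Every level set of this univariate function has at most two points. Hence $w^Tg$ takes at most two values on the minimizers of $\varphi(w^Tg)-sw^Tg$ over $\Gamma$. By Step 4, each point of the hyperplane $w^Ty=\tau_0$ is within $\rho$ of such a minimizer, and Lemma 2 applies.

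In both cases $H(x)\in\operatorname{cone}\{aa^T:a\in E\}$. This holds for $\mu$-almost every $x$. Triangulating the cone gives bounded Borel coefficients, so the Hessian of $f$ is $\sum_{a\in E}aa^T\mu_a$ with nonnegative Radon measures $\mu_a$.

*Step 6: returning to $\mathbb Z^n$.* If $L=\mathbb R^n$, we are done. Otherwise, (4) gives $\det(\mathbb Z^n\cap L^\perp)\le c\rho^{n-1}$. Nonzero integer vectors have norm at least one, so Minkowski's second theorem bounds all successive minima of this lattice by $c\rho^{n-1}$. Thus $L$ is defined by integer equations of that size. The covering radius of the lattice is also at most $c\rho^{n-1}$. Hence each $a\in E$ is the projection onto $L$ of an integer vector of norm at most $c\rho^{n-1}$. This gives (a) and (b) of Definition 2. ∎

*Proof of Theorem 2.* Proposition 2, Proposition 1 and Lemma 1 give (i)⇒(ii)⇒(iii)⇒(iv), with the stated constants. For (iv)⇒(i), take grids through a fixed point of $\operatorname{dom}f$. ∎

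### 2.5 Operations that preserve proximity

We will use the following identity. Let $H=\sum_d\lambda_ddd^T$ be invertible. For a set $J$ of $n-1$ of the vectors $d$, let $z_J$ be the integer vector with $z_J^Tw=\det(J,w)$. The Cauchy–Binet formula for $\det(H+ww^T)-\det H$ gives
$$H^{-1}=\frac1{\det H}\sum_J\Big(\prod_{d\in J}\lambda_d\Big)z_Jz_J^T.\tag{6}$$

**Proposition 3.** *The class of functions in Theorem 2 is closed under the following operations:*

- *(a) sums, positive multiples, and composition with affine maps having integer linear part, when the result is proper;*
- *(b) partial minimization, when the result is closed and proper and its finite values are attained;*
- *(c) the Moreau envelope $e_\delta f(x)=\min_y\{f(y)+\|x-y\|^2/(2\delta)\}$, for $\delta>0$;*
- *(d) conjugation.*

*The new system depends only on the given systems and, in (a), the integer matrix. In particular, it does not depend on $\delta$.*

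*Proof.* Part (a) follows from (3), by taking unions and transposed images of systems.

For (b), let $g(x)=\min_yF(x,y)$. Apply Lemma 1 to $F$ minus a linear function of $x$, at a minimizer $(\hat x,\hat y)$ and at a point $(x,y)$ with $x\in\Lambda$ and $F(x,y)=g(x)<\infty$. The first component of $(x,y)-u$ is a grid point near $\hat x$ whose objective value is no larger. So $g$ has proximity on every feasible grid, and Theorem 2 applies. Part (c) follows from (a) and (b).

For (d), put $Q=\frac12\|\cdot\|^2$ and $h_\delta=e_\delta(f+\delta Q)$. These functions are strongly convex and have Lipschitz gradients. By (a), (c) and Theorem 2, they have a common type $D'$. Symmetric mollifications of $h_\delta$ converge to it uniformly, and their Hessians are positive definite and lie in $\mathcal C(D')$. By (6), their conjugates have Hessians in $\mathcal C(D'')$, where $D''$ depends only on $D'$. These conjugates are thus $D''$-conformal. Inequality (3) passes to pointwise limits. It therefore holds for $h_\delta^*=e_\delta f^*+\delta Q$ and, as $\delta\to0$, for $f^*$. ∎

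**Example 3.** Let $v_1,\dots,v_n\in\mathbb Z^m$ span $\mathbb R^m$, and put $X(x)=\sum_ix_iv_iv_i^T$. The D-optimal design criterion is $f(x)=-\log\det X(x)$ on $\mathbb R^n_+$. By (6), for $x>0$ we have $X(x)^{-1}=\sum_z\lambda_zzz^T$ with $\lambda_z\ge0$, where $z$ ranges over a fixed finite set of integer vectors. Therefore
$$u^T\nabla^2f(x)u=\operatorname{tr}\big((X(x)^{-1}X(u))^2\big)=\sum_{z,z'}\lambda_z\lambda_{z'}\Big(\sum_i(z^Tv_i)(z'^Tv_i)u_i\Big)^2.$$
So $f$ has a type. Add constraints $Bx\le h$ with $B$ integer, and suppose that a nonsingular integer design is feasible. Then every optimal continuous design is within a constant distance of an optimal integer design. The constant depends only on $B$ and the $v_i$.

## 3 Proximity for convex MIPs

### 3.1 Dilates of a convex set

We return to (1) and (2). Let $X$ be the projection of $S$ onto $\mathbb R^{n_1}$. An objective $(\alpha,\beta)$ is *admissible* if $\beta$ belongs to the open convex cone
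$$\mathcal B=\{\beta:\beta^Ts>0\text{ for all }s\ne0\text{ with }(0,s)\in\operatorname{rec}(S)\}.$$
We assume that $\mathcal B\neq\emptyset$. For $\beta\in\mathcal B$, the value function
$$f_\beta(x)=\inf\{\beta^Ty:(x,y)\in S\}$$
is closed, proper and convex, with domain $X$ [19, Theorem 9.2]. For $x\in X$, the set $Y_\beta(x)$ of optimal $y$ is nonempty, compact and convex.

We say that $S$ has *$\rho$-proximity* if (1) is feasible and, for every admissible objective, each optimal solution of (2) is within $\rho$ of an optimal solution of (1). The proximity is *two-sided* if the reverse also holds whenever (2) has an optimal solution.

**Definition 4.** The set $S$ is *$(D,\kappa)$-regular* if, for every $\beta\in\mathcal B$, the function $f_\beta$ is $D$-conformal and
$$d_H\big(Y_\beta(x),Y_\beta(x')\big)\le\kappa\|x-x'\|\qquad\text{for all }x,x'\in X,\tag{7}$$
where $d_H$ is the Hausdorff distance.

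The function $\beta\mapsto f_\beta(x)$ is concave on $\mathcal B$. Its derivative in direction $\gamma$ is $\min\{\gamma^Ty:y\in Y_\beta(x)\}$. Differentiating in one direction and integrating in the other shows that (7) holds for all $\beta\in\mathcal B$ if and only if
$$|f_\beta(x)-f_\beta(x')-f_{\beta'}(x)+f_{\beta'}(x')|\le\kappa\|\beta-\beta'\|\,\|x-x'\|\tag{8}$$
for all $x,x'\in X$ and $\beta,\beta'\in\mathcal B$.

**Theorem 3.**

- *(i) Let $\rho\ge1$ and $t_k\to\infty$. If every $t_kS$ has $\rho$-proximity, then $S$ is $(D_N,\kappa)$-regular with $N=c\rho^{n_1-1}$ and $\kappa=c\rho^{n_1}$. Moreover, every $f_\beta$ with $\beta\in\mathcal B$ has type $D_N$.*
- *(ii) If $S$ is $(D,\kappa)$-regular, then every set $tS+v$ with $t>0$ that contains a mixed-integer point has two-sided $\rho$-proximity, with $\rho=(1+\kappa)n_1^{3/2}\Delta(D)$.*

*Proof.* For (ii), note that regularity is invariant under dilation and translation. Apply Theorem 2 to $f_\beta$ to match the $x$-components of optimal solutions, and (7) to match the $y$-components.

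For (i), put $\varepsilon_k=1/t_k$ and $\Lambda_k=\varepsilon_k\mathbb Z^{n_1}$. Every $f_\beta$ has $\rho$-proximity on $\Lambda_k$, so Theorem 2 gives its type and its conformality. It remains to prove (8).

Finite concave functions are differentiable almost everywhere. So, for almost every $\beta\in\mathcal B$, the set $Y_\beta(g)$ is a single point $y(g)$ for all of the countably many $g\in X\cap\bigcup_k\Lambda_k$. Fix such a $\beta$ and points $x,x'\in\operatorname{ri}X$. Consider
$$G=\{(\xi,\eta):\xi\in[x,x'],\ \eta\in Y_\beta(\xi)\}.$$
This set is compact, because $f_\beta$ is continuous on the segment and $\beta\in\mathcal B$. It is connected, because it projects onto the segment with connected fibers.

The function $f_\beta$ has a subgradient at every point of the segment. Thus each point of $G$ solves (2) for some $\alpha$. By proximity, $G$ is covered by the balls of radius $\rho\varepsilon_k$ centered at the points $(g,y(g))$, where $g\in\Lambda_k\cap X$ is within $\rho\varepsilon_k$ of $[x,x']$. A volume comparison bounds the number of these balls by
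$$c\rho^{n_1-1}\big(\|x-x'\|/\varepsilon_k+\rho\big).$$
The diameter of a connected set is at most the sum of the diameters in a finite cover by balls. Letting $k\to\infty$, we obtain $\operatorname{diam}G\le\kappa\|x-x'\|$ with $\kappa=c\rho^{n_1}$.

Hence the locally Lipschitz function $\beta\mapsto f_\beta(x)-f_\beta(x')$ has gradient of norm at most $\kappa\|x-x'\|$ almost everywhere. This proves (8) on $\operatorname{ri}X$. Continuity along segments from a relative interior point extends it to $X$. ∎

### 3.2 Conic MIPs

Let $K\subseteq\mathbb R^m$ be a closed convex cone with nonempty interior, let $A$ be a real matrix, and put
$$S(b)=\{w\in\mathbb R^{n_1+n_2}:Aw-b\in K\}.$$
All nonempty sets $S(b)$ have the same recession cone, and hence the same $\mathcal B$. We write $f_{b,\beta}$ for their value functions.

**Theorem 4.** *The following are equivalent.*

- *(i) There is $\rho$ such that $S(b)$ has $\rho$-proximity for every $b\in\mathbb Z^m$ for which (1) is feasible.*
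- *(ii) There is $\rho$ such that $S(b)$ has two-sided $\rho$-proximity for every $b\in\mathbb R^m$ for which (1) is feasible.*
- *(iii) There are $D$ and $\kappa$ such that every nonempty $S(b)$ is $(D,\kappa)$-regular.*

*If $n_2=0$, these conditions hold if and only if all nonempty $S(b)$ are polyhedra with normals in one finite set of integer vectors.*

*Proof.* Theorem 3(ii) gives (iii)⇒(ii), and (ii)⇒(i) is immediate.

Assume (i), with $\rho\ge1$. First let $b$ be rational and suppose that $Aw-b\in\operatorname{int}K$ for some $w$. Then $S(b)$ has nonempty interior, so $tS(b)=S(tb)$ contains a mixed-integer point for all large $t$. Choose $t\to\infty$ with $tb$ integer. By Theorem 3(i), $S(b)$ is $(D,\kappa)$-regular, with $D$ and $\kappa$ independent of $b$.

Now let $S(b)$ be any nonempty member of the family. Choose rational $b_k\to b$ with $b-b_k\in\operatorname{int}K$. The previous paragraph applies to each $b_k$, and $S(b)\subseteq S(b_k)$.

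We claim that $f_{b_k,\beta}\to f_{b,\beta}$ pointwise. Clearly $f_{b_k,\beta}\le f_{b,\beta}$. Suppose that $(x,y_k)\in S(b_k)$ along a subsequence and that $\beta^Ty_k$ is bounded above. If $y_k$ were unbounded, a limit of $y_k/\|y_k\|$ would contradict $\beta\in\mathcal B$. So $y_k$ has limit points, and each such point $y$ satisfies $(x,y)\in S(b)$. This proves the claim. Inequalities (3) and (8) pass to the limit, which gives (iii).

The last statement is Theorem 2 applied to the indicator functions of the sets $S(b)$. ∎

**Example 4.** Continuous variables allow nonpolyhedral examples. Consider the constraints
$$\|(d_j^Tx-b_j,\ b_j')\|\le y_j-b_j'',\qquad j=1,\dots,n_2,$$
with integer vectors $d_j$. Each value function is a sum of convex functions of the forms $d_j^Tx$, and (7) holds with $\kappa^2=\sum_j\|d_j\|^2$. So proximity is bounded independently of the right-hand side.

By contrast, take the single constraint $\|x-b\|\le y-b''$ with $n_1\ge2$. Its recession cone is full-dimensional, so its integrality gap is bounded independently of the right-hand side [10, Theorem 2]. However, the Hessians of $\|x\|$ have infinitely many different kernels, while the matrices of a cone $\mathcal C(D)$ have only finitely many. Its proximity is therefore unbounded.

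### 3.3 Deciding whether a bound exists

**Theorem 5.** *There is an algorithm that, given a rational matrix $A$ and a semialgebraic description of $K$ over $\mathbb Q$, decides whether the conditions of Theorem 4 hold. If they do, it computes a valid $\rho$.*

This covers products of orthants, Lorentz cones and semidefinite cones. The difficulty is that the size of $D$ is not known in advance. The next lemma removes $D$ from the condition.

Let $\mathcal H$ be a set of positive semidefinite $n\times n$ matrices. Order eigenvalues as $\lambda_1\le\dots\le\lambda_n$. A subspace $W$ of dimension $j$, with $1\le j<n$, is a *limit kernel* of $\mathcal H$ if there are $H_k\in\mathcal H$ such that

- $\lambda_{j+1}(H_k)>0$ and $\lambda_j(H_k)/\lambda_{j+1}(H_k)\to0$;
- the span of the first $j$ eigenvectors of $H_k$ tends to $W$.

We write $P_W$ for the orthogonal projector onto $W$.

**Lemma 4.** *We have $\mathcal H\subseteq\mathcal C(D)$ for some system $D$ if and only if $\mathcal H$ has finitely many limit kernels, all of them are rational, and each of them satisfies, for some $\gamma$,*
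$$\|HP_W\|\le\gamma\|P_WHP_W\|\qquad\text{for all }H\in\mathcal H.\tag{9}$$

*Proof.* Suppose that $\mathcal H\subseteq\mathcal C(D)$, and write $H=\sum_d\theta_ddd^T$ with $\theta_d\ge0$. Since $D$ is finite, there is $\gamma'$ with
$$\|HP_W\|\le\sum_d\theta_d\|d\|\,\|P_Wd\|\le\gamma'\sum_d\theta_d\|P_Wd\|^2=\gamma'\operatorname{tr}(P_WHP_W).$$
This gives (9).

Given a sequence defining $W$, normalize it so that $\lambda_{j+1}(H_k)=1$. Pass to a subsequence in which each coefficient $\theta_d$ either tends to zero or stays bounded away from zero. Let $W'$ be the common kernel of the vectors $d$ of the second kind. Then $W\subseteq W'$. Also $H_k\to0$ on $W'$, so $\dim W'\le j$. Thus $W=W'$ is one of finitely many rational subspaces.

Conversely, assume the stated conditions, and suppose that $H_k\in\mathcal H\setminus\mathcal C(D_k)$ for all $k$. After passing to a subsequence, the eigenvectors converge and the eigenvalues form groups of comparable size. Denote these sizes, which depend on $k$, by $\sigma_1,\dots,\sigma_s$, with $\sigma_i/\sigma_{i+1}\to0$. We allow $\sigma_1\equiv0$. The limits of the spans of the first $i$ groups form a flag of rational subspaces
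$$\{0\}=W_0\subset W_1\subset\dots\subset W_s=\mathbb R^n.$$

Let $i<s$ and $P=P_{W_i}$, and let $Q_k\to P$ be the projector onto the first $i$ groups of $H_k$. By (9),
$$\|H_kP\|\le\gamma\big(\|PQ_kH_kP\|+\|P(I-Q_k)H_kP\|\big)\le O(\sigma_i)+o(1)\|H_kP\|.$$
Hence $\|H_kP_{W_i}\|=O(\sigma_i)$, which also holds for $i=s$. For each $i$ with $\sigma_i>0$, we may therefore assume that the limit
$$B_i(v,u)=\lim_k\sigma_i^{-1}v^TH_ku\qquad(v\in W_i,\ u\in\mathbb R^n)$$
exists. It vanishes if either argument lies in $W_{i-1}$. It is positive definite on $W_i/W_{i-1}$, since a vector outside $W_{i-1}$ keeps a component bounded away from zero in the groups $i,\dots,s$.

Choose a basis $V_1\cup\dots\cup V_s$ adapted to the flag such that, whenever $\sigma_i>0$, the set $V_i$ is $B_i$-orthonormal and $B_i(V_i,V_l)=0$ for $l>i$. To obtain $V_l$, start with a basis of a complement of $W_{l-1}$ in $W_l$. Subtract suitable combinations of $V_{l-1},\dots,V_1$, in this order, and then orthonormalize. Finally, replace each $V_i$ by nearby rational vectors of $W_i$.

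Consider the matrix of the form $H_k$ in this rational basis. In a row belonging to $V_i$ with $\sigma_i>0$, the diagonal entry divided by $\sigma_i$ is close to one for large $k$. The other entries divided by $\sigma_i$ are close to zero. If $\sigma_1\equiv0$, the rows belonging to $V_1$ eventually vanish.

The matrix is thus diagonally dominant with nonnegative diagonal. It is a nonnegative combination of the matrices $e_je_j^T$ and $(e_j\pm e_l)(e_j\pm e_l)^T$. Changing the basis back and clearing denominators gives one system $D$ with $H_k\in\mathcal C(D)$ for all large $k$. This is a contradiction. ∎

*Proof of Theorem 5.* Let $\mathcal H$ consist of the Hessians of the envelopes $e_\delta f_{b,\beta}$ at points near which they are $C^2$. Here $\delta>0$, $\beta\in\mathcal B$ and $S(b)\ne\emptyset$.

If the $f_{b,\beta}$ are conformal for a common system, then Proposition 3(c) and Theorem 2 place $\mathcal H$ in some $\mathcal C(D)$. Conversely, suppose that $\mathcal H\subseteq\mathcal C(D)$. Each envelope has a Lipschitz gradient and, being semialgebraic, is $C^2$ outside a closed null set. So it has type $D$ and is $D$-conformal. Letting $\delta\to0$ shows that $f_{b,\beta}$ is $D$-conformal.

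Condition (iii) of Theorem 4 is therefore equivalent to the conditions of Lemma 4, together with the existence of one $\kappa$ satisfying (8) for all $b$.

Both $\mathcal H$ and the set of projectors onto its limit kernels are defined by first-order formulas over the reals with rational coefficients. Real quantifier elimination [3] decides whether the latter set is finite. If so, it computes its elements, whose entries are algebraic, and we test them for rationality. The existence of $\gamma$ in (9) and of $\kappa$ in (8) are first-order sentences, so they are decidable as well.

If the answer is positive, test for $N=1,2,\dots$ the first-order statement that every nonempty $S(b)$ is $(D_N,N)$-regular. This search terminates, and Theorem 3(ii) then gives $\rho$. ∎

## 4 Concluding Remarks

Kocuk and Morán [10] identified the absence of Hilbert bases as an obstacle to proximity theorems for convex MIPs. Theorem 2 shows that the obstacle cannot be avoided. A bound that is uniform over scales and linear objectives forces superadditivity on the cones of a finite rational hyperplane arrangement, which is the structure used in the linear proof. Nonlinear examples remain, including nonseparable ones such as the criterion in Example 3.

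Our necessity proofs vary the linear objective, so they do not settle the case of one fixed objective. They also do not characterize bounded integrality gaps, which by Example 4 occur more widely. We have not optimized the dependence of the constants on the dimension, and we claim no polynomial running time in Theorem 5. An efficient test for mixed-integer second-order cone programs is a natural next question.
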